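# Lower Bounds for Iterative Multiplicative Filters with Reprojection: The Smoothing Time log log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeling filter of Bergmann, Fitschen, Persch and Steidl keeps all label probabilities above a constant $\varepsilon$. For $\varepsilon=0$ it typically collapses to a single label, and the role of $\varepsilon>0$ was left open. We consider bounded data and symmetric weights with positive diagonal, and compare the filter with $T=\log_2\log(1/\varepsilon)+O(1)$ steps of linear smoothing. For a fixed translation invariant window, every pixel whose linearly smoothed label wins by a relative margin $C/\sqrt T$ keeps this label forever. This order is optimal for three or more labels. For two labels the optimal order lies between $(\log T)/T$ and $(\log T)^2/T$.

We obtain two lower bounds from this comparison. For a fixed nondegenerate continuous periodic image sampled at resolution $N$, the collapse sets in at $\log_2\log(1/\varepsilon)\sim\tau_*N^2$. For planar images with two labels and independent label noise, no number of iterations brings the error probability below $(\log(1/\varepsilon))^{-\kappa+o(1)}$. We determine $\tau_*$ and $\kappa$ exactly. A doubly exponential worst-case bound for the collapse also holds for arbitrary symmetric weights whose spectral gap is small compared with the squared diagonal entries.

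## 1 Introduction

Many segmentation methods compute for each pixel a probability vector over $K$ labels and round it at the end. The vectors are initialized from the distances between observed and prototypical features. They are then coupled over neighborhoods in order to remove noise, an idea which goes back to relaxation labeling [13]. The user of such a method needs to know how much smoothing it performs and which parameter controls it.

Bergmann, Fitschen, Persch and Steidl [3] derived a particularly simple method of this type from the scheme of Åström, Petra, Schmitzer and Schnörr [2]. Each vector is multiplied by the geometric mean of its neighbors and projected onto the probability vectors with entries at least $\varepsilon$. They proved that for $\varepsilon=0$, connected neighborhoods and generic data, all pixels tend to the same label [3, Corollary 2.6]. In contrast, their test signal of ten pixels retains three labels for every positive $\varepsilon$ they tried, down to $10^{-323}$ [3, Example 2.7]. The analysis for $\varepsilon>0$, and especially the role of $\varepsilon$, is the first open question of their paper.

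The subsequent theory known to us concerns other dynamics. Zern, Zeilmann and Schnörr [15] proved convergence and stability results for the assignment flow and for a geometric discretization which avoids the collapse. A linearized flow was introduced in [14]. Neither result applies to the projected iteration of [3].

For two labels, this iteration is an instance of the brain-state-in-a-box model [1], which is known to be a gradient method [6]. That fact does not tell which labeling is selected. Pinning of interfaces is well known in lattice equations [9], and spectral conditions for frozen or trivial threshold dynamics on graphs were given in [7]. For the Allen–Cahn equation, an initial phase of logarithmic length generates the interfaces, which then move by curvature [4, 8]. Our division into a linear and a saturated phase follows this picture. However, we have to control any number of labels over an infinite time interval.

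In this paper we show that $\varepsilon$ acts as a smoothing time. If the logarithms of the initial probabilities at each pixel differ by at most $D$, this time is
$$
T=\Big\lfloor \log_2\frac{\log(1/(K\varepsilon))}{D}\Big\rfloor .
$$
It is easy to see that the first $T$ iterations are linear in logarithmic coordinates. Our main point is that, for a fixed window, all later iterations together change only labels of very small margin. We give examples which show how small this margin can be taken.

This determines how far the collapse theorem of [3] extends to positive $\varepsilon$. For a fixed continuous image as in Corollary 3.4, it extends to values which are doubly exponentially small in $N^2$, with an exact constant. It also limits what can be gained by tuning $\varepsilon$: for binary label noise in the plane, the error decays only like a power of $\log(1/\varepsilon)$. For arbitrary symmetric weights we prove the comparison up to a small exceptional set of pixels. If the spectral gap is small enough, we locate the worst-case collapse threshold for $T$ up to a logarithmic factor.

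All results assume exact arithmetic, $\varepsilon\le K^{-2}$ and positive self-weights. They are informative for large $T$, that is, for small $\varepsilon$ or low contrast $D$. We do not claim convergence at the pixels of small margin.

Section 2 recalls the algorithm and compares it with a scalar iteration. Section 3 treats translation invariant windows: we prove the comparison with linear smoothing in Subsection 3.1, construct the examples in Subsection 3.2 and derive the lower bounds in Subsection 3.3. Arbitrary symmetric weights are the subject of Section 4. Open questions are collected in Section 5.

## 2 Multiplicative Filtering with Reprojection

### 2.1 Algorithm and Smoothing Time

Let the pixel set $\mathcal G$ be $\{1,\dots,n\}$ or $\mathbb Z^d$. Let $P=(\rho_{i,j})$ be a symmetric stochastic matrix with finitely many nonzero entries per row and $\rho_{i,i}\ge\rho>0$. We fix $K\ge2$ and $0<\varepsilon\le K^{-2}$.

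Starting from positive probability vectors $W^{(0)}(i)=A(i)\in\mathbb R^K$, Algorithm 1 of [3] computes
$$
W_k^{(r+1)}(i)=\max\Big\{\varepsilon,\ \tau_i^{(r)}\,W_k^{(r)}(i)\prod_j W_k^{(r)}(j)^{\rho_{i,j}}\Big\},\tag{1}
$$
where $\tau_i^{(r)}>0$ makes the entries sum to one. This is the form of the Kullback–Leibler projection given in [3, Lemma 2.9 and Corollary 2.10]. We set
$$
a=\log A,\qquad y^{(r)}=\log(W^{(r)}/\varepsilon),\qquad Q=\tfrac12(I+P).
$$
Then (1) becomes
$$
y^{(r+1)}(i)=\pi\big((2Qy^{(r)})(i)\big),\qquad \pi(z)_k=\max\{z_k-t,0\},
$$
where $t=t(z)$ is the unique number with $\sum_k e^{\pi(z)_k}=1/\varepsilon$. Adding a constant to all entries of $z$ does not change $\pi(z)$. We therefore specify the vectors $a(i)$ only up to such constants.

For $z\in\mathbb R^K$ we define the oscillation and the *margin* of label $k$ by
$$
\operatorname{osc}z=\max_kz_k-\min_kz_k,\qquad m_k(z)=z_k-\max_{l\ne k}z_l .
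$$
Further, let
$$
L=\log(1/\varepsilon-K+1),\qquad \Lambda=\log(1/(K\varepsilon)).
$$
Since $\varepsilon\le K^{-2}$, we have $L/2\le\Lambda\le L$.

Pixel $i$ *has label $k$* at iteration $r$ if $m_k(y^{(r)}(i))>0$. It is *frozen at label $k$* from iteration $t$ on if $y^{(r)}(i)=Le_k$ for all $r\ge t$. The latter means that $W^{(r)}(i)$ equals the $k$-th vertex of the $\varepsilon$ probability simplex.

Throughout the paper, $D>0$ is a number with $\operatorname{osc}a(i)\le D\le\Lambda$ for all $i$, and
$$
T=\lfloor\log_2(\Lambda/D)\rfloor,\qquad \lambda=2^TD/L\in(\tfrac14,1],\qquad u_k=m_k(Q^Ta)/D .\tag{2}
$$
Here $Q^T$ is the $T$-th power of $Q$. Thus $u_k(i)\in[-1,1]$ is the relative margin of label $k$ after $T$ linear smoothing steps. For fixed $K$ and $D$ we have $T=\log_2\log(1/\varepsilon)+O(1)$.

**Lemma 2.1.** *Let $z\in\mathbb R^K$ and $y=\pi(z)$.*

i) *If $\operatorname{osc}z\le\Lambda$, then $y-z$ is a constant vector.*

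ii) *We have $|m_k(y)|\le L$ and $m_k(y)\ge\min\{m_k(z),L\}$. Moreover, $m_k(y)=L$ if and only if $y=Le_k$.*

iii) *If $m_k(z)\ge-L/4$, then $y_k-y_l\ge\min\{z_k-z_l,L/4\}$ for all $l$.*

*Proof.* i) Choose $t$ with $\sum_ke^{z_k-t}=1/\varepsilon$. The largest of the numbers $z_k-t$ is at least $\Lambda$, so none of them is negative.

ii) Since $y\ge0$ and $\sum_le^{y_l}=1/\varepsilon$, all entries of $y$ lie in $[0,L]$, and $y_k=L$ exactly if the other entries vanish. If they do not all vanish, then $\max_{l\neq k}y_l=\max_{l\ne k}z_l-t$ and $y_k\ge z_k-t$. In this case $m_k(y)\ge m_k(z)$.

iii) We have $\max_ly_l\ge\Lambda\ge L/2$, and $m_k(y)\ge-L/4$ by ii). Hence $y_k\ge L/4$, which settles the case $y_l=0$. If $y_l>0$, then $y_l=z_l-t$ and $y_k\ge z_k-t$. ∎

### 2.2 Comparison with a Scalar Iteration

In this subsection we bound the margins from below by means of the order preserving map
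$$
S(x)=\operatorname{clip}(2Qx),\qquad \operatorname{clip}(t)=\max\{-1,\min\{t,1\}\},
$$
which acts on functions $x\colon\mathcal G\to[-1,1]$. Following Morris [12], we call $Z\subseteq\mathcal G$ *cohesive* if $\sum_{j\in Z}\rho_{i,j}\ge\frac12$ for all $i\in Z$.

**Lemma 2.2.** *For $r\le T$ we have $y^{(r)}=2^rQ^ra$ up to a constant at each pixel. For a fixed label $k$, the functions*
$$
x^{(r)}=m_k(y^{(T+r)})/L,\qquad r\ge0,\tag{3}
$$
*satisfy $x^{(0)}=\lambda u_k$ and $x^{(r+1)}\ge S(x^{(r)})$, with equality if $K=2$. If $x^{(r)}=1$ on a cohesive set, then all pixels of this set are frozen at label $k$ from iteration $T+r$ on.*

*Proof.* For $r\le T$ we have $\operatorname{osc}(2^rQ^ra)(i)\le2^rD\le\Lambda$. So the first assertion follows by induction from Lemma 2.1 i), and it gives $x^{(0)}=\lambda u_k$.

The function $m_k$ is concave and positively homogeneous. Hence $m_k(2Qy)\ge2Q\,m_k(y)$, and Lemma 2.1 ii) yields $x^{(r+1)}\ge S(x^{(r)})$. For $K=2$ we apply this to both labels and use that $m_2=-m_1$ and that $S$ is odd.

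Finally, if $x=1$ on a cohesive set $Z$ and $x\ge-1$ elsewhere, then $Px\ge0$ on $Z$. Thus $S(x)=\operatorname{clip}(x+Px)=1$ on $Z$. ∎

**Example 2.3.** For the signal in [3, Example 2.7] we have $K=3$ and $D=\log8$. The values $\varepsilon=10^{-10}$, $10^{-81}$ and $10^{-323}$ tested there correspond to $T=3$, $6$ and $8$.

According to [3], label 3 wins at every pixel after 95 linear steps. For $T\ge95$ we then have $\min u_3>0$. By Lemma 2.2 the minimum of $x^{(r)}$ at least doubles in each step until it equals 1. So this signal collapses for positive $\varepsilon$ as well, namely for all $\varepsilon\le\frac13\,8^{-2^{95}}$.

## 3 Local Weights

In this section we take $\mathcal G=\mathbb Z^d$ and $\rho_{i,j}=p(j-i)$. The *window* $p$ is a probability vector with $p(-v)=p(v)$ and $p(0)>0$, whose support is finite and generates $\mathbb Z^d$. This includes the uniform and truncated Gaussian windows of [3]. Finite images are covered by periodic extension. If $p$ is invariant under coordinate reflections, mirrored extension is covered too.

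We write $q=\frac12(\delta_0+p)$ for the kernel of $Q$, and $h$ for the largest Euclidean length of a vector in the support of $p$. Unless stated otherwise, constants and the meaning of "large $T$" depend only on $p$.

### 3.1 Convergence Analysis for ε > 0

We need a supply of bounded cohesive sets and a standard smoothness estimate.

**Lemma 3.1.**

i) *Choose one vector from each pair $\pm v\neq0$ in the support of $p$, and call these vectors $v_1,\dots,v_M$. Then for every pixel $i$ the set*
$$
Z=\Big\{i+\sum_{j\in J}v_j:\ J\subseteq\{1,\dots,M\}\Big\}
$$
*is cohesive. It contains $i$ and lies within distance $Mh$ of $i$.*

ii) *There is $C_1\ge2$ with the following property. If $|f|\le1$, $T\ge2$ and $u=Q^Tf$, then for every $i$ there is $g\in\mathbb R^d$ with*
$$
|g|\le C_1T^{-1/2},\qquad |u(i+v)-u(i)-\langle g,v\rangle|\le C_1|v|^2/T\quad\text{for all }v\in\mathbb Z^d.
$$

*Proof.* i) For $z\in Z$ and every $j$, at least one of the points $z\pm v_j$ lies in $Z$. So the weight of $Z$ seen from $z$ is at least $p(0)+\sum_jp(v_j)\ge\frac12$.

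ii) Let $w\ne0$ and $p(w)>0$. We can write
$$
q=p(w)\tfrac12(\delta_0+\delta_w)+(1-p(w))q'
$$
with a probability vector $q'$. Hence $q^{*t}$ is a mixture of translates of symmetric binomial distributions on $\{0,w,\dots,Bw\}$, where $B$ is itself binomial with parameters $t$ and $p(w)$.

Such a distribution differs from its shift by $w$ in $\ell_1$ by twice its largest value, which is at most $2(B+1)^{-1/2}$. Since $\mathbb E(B+1)^{-1}\le1/(p(w)(t+1))$, the differences of $Q^tf$ in direction $w$ are $O(t^{-1/2})\|f\|_\infty$.

Every unit vector is a sum of such vectors $w$, so the same holds for the coordinate directions. Differences commute with $Q$. Splitting $Q^T$ into two powers of nearly equal order therefore shows that the second differences of $u$ are $O(1/T)$. Now let $g$ be the vector of forward differences at $i$, and sum along a shortest lattice path from $i$ to $i+v$. ∎

**Theorem 3.2.** *There is a constant $C$, depending only on the window, such that the following holds for all data with $T\ge2$.*

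i) *If $u_k(i)\ge CT^{-1/2}$, then pixel $i$ has label $k$ at every iteration $r\ge T$. It is frozen from iteration $T+\frac12\log_2T$ on.*

ii) *If $K=2$ and $u_k(i)\ge C(\log T)^2/T$, then pixel $i$ has label $k$ at every iteration $r\ge T$. It is frozen from iteration $T+C\log T$ on.*

*Proof.* Since $u_k\le1$, we may assume that $T$ is large by increasing $C$. We take $i=0$ and use the notation (3).

i) Set $R=(M+5)h$ and $\Gamma=C_1T^{-1/2}$, and suppose that $u_k(0)\ge3\Gamma R$. Let $r_1$ be the integer with
$$
\tfrac1{24}<\lambda2^{r_1}\Gamma R\le\tfrac1{12}.\tag{4}
$$
For large $T$ we have $r_1\ge0$. Since $\lambda>\frac14$, $C_1\ge2$ and $R\ge6$, we also have $2^{r_1}\le\sqrt T/36$. Thus $r_1+5\le\frac12\log_2T$.

For $l\ne k$ let $g_l$ be the vector from Lemma 3.1 ii) for $f=(a_k-a_l)/D$ at the origin. We introduce the affine functions and shrinking balls
$$
b_l(v)=2\Gamma R+\langle g_l,v\rangle,\qquad B_r=\{v:|v|\le R+h(r_1-r)\},\quad 0\le r\le r_1 .
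$$
On $B_r$ we have $|b_l|\le\Gamma(3R+h(r_1-r))\le3\Gamma R\,2^{r_1-r}$. By (4) this gives
$$
\lambda2^r|b_l|\le\tfrac14\quad\text{on }B_r.\tag{5}
$$
We claim that for $0\le r\le r_1$ and all $l\ne k$,
$$
y_k^{(T+r)}-y_l^{(T+r)}\ge L\lambda2^rb_l\quad\text{on }B_r.\tag{6}
$$

The radius of $B_0$ is $O(\log T)$, so $C_1|v|^2/T\le\Gamma R$ on $B_0$ for large $T$. Together with Lemmas 2.2 and 3.1 ii), this proves (6) for $r=0$.

Suppose that (6) holds for some $r<r_1$, and put $z=2Qy^{(T+r)}$. By symmetry, $Q$ reproduces affine functions. Hence
$$
z_k-z_l\ge L\lambda2^{r+1}b_l\quad\text{on }B_{r+1}
$$
for all $l\ne k$. By (5) the right-hand sides lie in $[-L/4,L/4]$. In particular $m_k(z)\ge-L/4$ on $B_{r+1}$, and Lemma 2.1 iii) gives (6) for $r+1$.

From (6) we obtain $x^{(r)}(0)>0$ for $r\le r_1$. Since $b_l\ge\Gamma R$ on $B_{r_1}$, we also obtain $x^{(r_1)}\ge\frac1{24}$ on this ball. Now Lemma 2.2 implies
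$$
x^{(r_1+j)}(v)\ge\min\{1,2^j/24\}\quad\text{for }|v|\le R-jh,\quad j=0,\dots,5.
$$
Hence $x^{(r_1+5)}=1$ on the ball of radius $Mh$. By Lemma 3.1 i) this ball contains a cohesive set through the origin, and Lemma 2.2 yields the assertion.

ii) Here $u=u_k$ is itself of the form $Q^Tf$ with $|f|\le1$, and $x^{(r+1)}=S(x^{(r)})$. Put
$$
r_2=\Big\lceil\frac{\log(4T)}{\log(1+p(0))}\Big\rceil,\qquad \mu=\frac{C_1h^2r_2^2+1}{T}.
$$
Let $j$ be any pixel with $u(j)\ge\mu$. We claim that for $0\le r\le r_2$,
$$
x^{(r)}(j+v)+x^{(r)}(j-v)\ge0\quad\text{for }|v|\le h(r_2-r).\tag{7}
$$
For $r=0$ this follows from Lemma 3.1 ii), because the linear terms cancel. Since $q$ is symmetric, applying $2Q$ preserves the inequality on a ball whose radius is smaller by $h$. Clipping preserves it as well, being odd and nondecreasing. This proves (7).

Pairing opposite neighbors of $j$, we obtain from (7) that
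$$
x^{(r+1)}(j)\ge\operatorname{clip}\big((1+p(0))\,x^{(r)}(j)\big),\qquad r<r_2.
$$
As $x^{(0)}(j)\ge1/(4T)$, these values stay positive and $x^{(r_2)}(j)=1$.

Now suppose that $u(0)\ge\mu+C_1(Mh)^2/T$. The right-hand side is $O((\log T)^2/T)$. Let $g$ be the vector from Lemma 3.1 ii) at the origin, and choose the signs in Lemma 3.1 i) so that $\langle g,v_j\rangle\ge0$ for all $j$. Then $u\ge\mu$ on the resulting cohesive set $Z\ni0$. Thus $x^{(r_2)}=1$ on $Z$, and Lemma 2.2 finishes the proof. ∎

### 3.2 Optimality of the Margin

The following examples show that part i) of Theorem 3.2 is optimal for $K\ge3$, and that part ii) is optimal up to one logarithmic factor. In both cases, a label which wins somewhere at iteration $T$ later disappears from the whole image.

**Theorem 3.3.** *There is $c>0$, depending only on the window, with the following property. For all $K$, $\varepsilon$ and $D$ for which $T$ is large, there are periodic data of oscillation at most $D$ such that*
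$$
u_1(0)\ge\begin{cases}c\,T^{-1/2}&\text{if }K\ge3,\\ c\,(\log T)/T&\text{if }K=2,\end{cases}
$$
*but no pixel has label 1 at any iteration $r\ge T+\log_2T$.*

*Proof.* Let $N=\lceil\sqrt T\rceil$ and $\omega=2\pi/N$. The functions $\sin(\omega i_1)$ and $\cos(\omega i_1)$ are eigenfunctions of $Q$ with eigenvalue $\beta=\sum_vq(v)\cos(\omega v_1)$. For large $T$, the number $T(1-\beta)$ lies between two positive constants. In particular, $\beta^T$ is bounded away from zero.

1\. Let $K\ge3$. With $c\in(0,\frac12]$ to be chosen, we take
$$
a(i)=D\big(cT^{-1/2},\ \tfrac12\sin(\omega i_1),\ -\tfrac12\sin(\omega i_1),\ -\tfrac12,\dots,-\tfrac12\big).
$$
Then $u_1(0)=cT^{-1/2}$ and
$$
\max\{u_2(i),u_3(i)\}\ge\tfrac12\beta^T|\sin(\omega i_1)|-T^{-1/2}.
$$
We have $|\sin(\omega i_1)|\ge\frac4N\operatorname{dist}(i_1,\frac N2\mathbb Z)$. So Theorem 3.2 i) applies, with label 2 or 3, as soon as this distance exceeds a constant. Let $\chi$ be the indicator function of these pixels.

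For large $T$, every pixel lies within bounded distance of one of them. Since $q(0)>0$ and the support of $q$ generates $\mathbb Z^d$, there are $J\in\mathbb N$ and $\eta>0$ with $Q^J\chi\ge\eta$ everywhere. Both depend only on $p$.

Consider $\zeta^{(r)}=(y_2+y_3-2y_1)^{(T+r)}/L$. We claim that
$$
\zeta^{(r+1)}\ge\min\{2Q\zeta^{(r)},1\}.\tag{8}
$$
To see this, let $y=\pi(z)$ be one of the projections which occur.

- If $y_1>0$, then $y_1=z_1-t$, while $y_l\ge z_l-t$ for all $l$. Hence $y_2+y_3-2y_1\ge z_2+z_3-2z_1$.
- If $y_1=0$, then $y_l=0$ for $l\ge4$, because $Q$ and $\pi$ preserve the inequalities $y_l\le y_1$. Hence $e^{y_2+y_3}\ge e^{y_2}+e^{y_3}-1=e^L$.

This proves (8).

We have $\zeta^{(0)}=-2\lambda cT^{-1/2}$. For $r_0=\lceil\frac12\log_2T\rceil$, inequality (8) gives $\zeta^{(r_0)}\ge-4c$ everywhere. Theorem 3.2 i) gives $\zeta^{(r_0)}=1$ wherever $\chi=1$. So $\zeta^{(r_0)}\ge\chi-4c$, and by induction with (8),
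$$
\zeta^{(r_0+j)}\ge Q^j\chi-2^{j+2}c,\qquad j\ge0 .
$$
For $c\le2^{-J-3}\eta$ we obtain $\zeta^{(r_0+J)}>0$ everywhere. By (8) this remains true at all later iterations. Thus $y_1<\max\{y_2,y_3\}$ from iteration $T+r_0+J$ on, and $r_0+J\le\log_2T$ for large $T$.

2\. Let $K=2$. We put $r_0=\lfloor\frac12\log_2T\rfloor$ and
$$
a_1(i)-a_2(i)=\tfrac D2\big(\cos(\omega i_1)-\beta^{T+r_0-1}\big).
$$
Then $u_1(0)=\frac12\beta^T(1-\beta^{r_0-1})\ge c(\log T)/T$. Without clipping, the functions (3) for $k=1$ would be
$$
\ell^{(r)}(j)=\lambda2^{r-1}\big(\beta^{T+r}\cos(\omega j_1)-\beta^{T+r_0-1}\big),
$$
and $\ell^{(r_0)}<0$ everywhere.

Fix a pixel $i$ and let $B$ be the ball of radius $hr_0$ around it. If $x^{(0)}<0$ on $B$, then $x^{(r_0)}(i)<0$.

Otherwise some $j\in B$ satisfies $\cos(\omega j_1)\ge\beta^{r_0-1}=1-O(r_0/T)$, so that $\operatorname{dist}(j_1,N\mathbb Z)=O(\sqrt{r_0})$. The cosine is then $1-O(r_0^2/T)$ throughout $B$. Hence for large $T$,
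$$
|\ell^{(r)}|=O(2^{r_0}r_0^2/T)<1\quad\text{on }B\text{ for all }r\le r_0.
$$
No clipping enters the computation of $x^{(r_0)}(i)$, and $x^{(r_0)}(i)=\ell^{(r_0)}(i)<0$.

So $x^{(r_0)}$ is negative everywhere, and $S$ preserves this property. ∎

In the first example label 1 has the largest mean. For $\varepsilon=0$ it would therefore take over the whole image.

### 3.3 Collapse Threshold and Noise Floor

Let $\Sigma=\sum_vq(v)vv^{\mathsf T}$, and let $G_\tau$ be the centered Gaussian density with covariance $\tau\Sigma$. For the uniform $s\times s$ window we have $\Sigma=\frac{s^2-1}{24}I$.

First we consider a fixed image at increasing resolution. Let $F\colon\mathbb R^d\to\mathbb R^K$ be continuous and 1-periodic in each variable. We call $F$ *nondegenerate* if

- its components are pairwise different functions,
- $F_1$ has a strictly larger mean than every other component, and
- $m_1(F)<0$ at some point.

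The second condition corresponds to the hypothesis of [3, Corollary 2.6]. We set
$$
F^\tau=G_\tau*F,\qquad \tau_*=\inf\{\tau>0:\ m_1(F^\tau)>0\text{ everywhere}\}.
$$
The functions $F^\tau$ converge uniformly to $F$ as $\tau\to0$, and to the mean of $F$ as $\tau\to\infty$. Hence $0<\tau_*<\infty$.

**Corollary 3.4.** *Let $F$ be nondegenerate and $a(i)=F(i/N)$. Let $\varepsilon=\varepsilon_N$ satisfy*
$$
N^{-2}\log_2\log(1/\varepsilon_N)\to\tau\in(0,\infty).
$$
*Then the following holds for large $N$.*

i) *If $\tau>\tau_*$, then all pixels freeze at label 1.*

ii) *If $\tau<\tau_*$, then there are two labels at each of which a fraction of the pixels freezes, and these fractions are bounded away from zero.*

*Proof.* We take $D=\max\operatorname{osc}F$, so that $T/N^2\to\tau$. By the central limit theorem and the uniform continuity of $F$, we have $Du_k(i)-m_k(F^\tau(i/N))\to0$ uniformly in $i$. By Theorem 3.2 i), for each fixed $\delta>0$ and large $N$, all pixels with $m_k(F^\tau(i/N))\ge\delta$ freeze at label $k$.

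Concavity of $m_1$ gives
$$
m_1(F^{\sigma+\sigma'})\ge G_{\sigma'}*m_1(F^\sigma),\qquad\sigma,\sigma'>0.\tag{9}
$$
Hence $m_1(F^\tau)>0$ everywhere if $\tau>\tau_*$, which proves i).

Let $\tau<\tau_*$. The differences $F_k^\tau-F_l^\tau$ with $k\ne l$ are real analytic. They do not vanish identically, because the Fourier transform of $G_\tau$ has no zeros. So $F^\tau$ has a unique largest component on a dense open set.

If this were always the first component, then (9) would give $\tau_*\le\tau$. If it were always the same component $l\ne1$, then the mean of $F_l$ would be at least that of $F_1$. Thus two different labels have positive margin on nonempty open sets, which proves ii). ∎

Next we ask how much noise the filter can remove. Let $d=K=2$, and let the two prior features have distance $D$. The true label is 1 everywhere, but each pixel independently shows the second prior feature with probability $\theta\in(0,\frac12)$. The initialization of [3] then gives
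$$
a_1-a_2=D\,\alpha*\xi .
$$
Here the $\xi(i)$ are independent signs with $\mathbb P(\xi(i)=-1)=\theta$, and $\alpha$ is a fixed finitely supported probability vector. Let $e_r(\varepsilon)$ be the probability that a given pixel does not have label 1 at iteration $r$.

**Corollary 3.5.** *In this model, as $\varepsilon\to0$, both $\inf_{r\ge0}e_r(\varepsilon)$ and $\sup_{r\ge T}e_r(\varepsilon)$ are equal to $(\log(1/\varepsilon))^{-\kappa+o(1)}$, where*
$$
\kappa=\frac{2\pi\sqrt{\det\Sigma}}{\log2}\int_0^{\log\frac{1-\theta}\theta}\frac{-\log\big((1-\theta)e^{-\sigma}+\theta e^{\sigma}\big)}{\sigma}\,d\sigma .
$$

*Proof.* Put
$$
k_t=\alpha*q^{*t},\qquad U_t=\sum_vk_t(v)\xi(v),\qquad \Phi(\sigma)=\log\big((1-\theta)e^{-\sigma}+\theta e^\sigma\big).
$$
The local central limit theorem [10, Chapter 2] implies $\sum_v|k_t(v)-t^{-1}G_1(v/\sqrt t)|\to0$. Since $\Phi$ is 1-Lipschitz and $\Phi(0)=0$, we get for all $s\in\mathbb R$ that
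$$
\frac1t\log\mathbb E\,e^{-stU_t}=\frac1t\sum_v\Phi(st\,k_t(v))\ \longrightarrow\ \Psi(s)=\int_{\mathbb R^2}\Phi(sG_1(x))\,dx .
$$
The function $\Psi$ is finite, convex and differentiable. By the Gärtner–Ellis theorem [5, Theorem 2.3.6], $-U_t$ therefore satisfies a large deviation principle with speed $t$, whose rate function is the convex conjugate $\Psi^*$.

We have $\Psi'(0)=2\theta-1<0$ and $\Psi'(s)\to\pm1$ as $s\to\pm\infty$. Hence $\Psi^*$ is continuous on $(-1,1)$ and nondecreasing to the right of $2\theta-1$. For every sequence $\delta_t\to0$ it follows that
$$
\mathbb P(U_t\le\delta_t)=e^{-(H+o(1))t},\qquad H=\Psi^*(0)=-\min_{s\ge0}\Psi(s).\tag{10}
$$
In polar coordinates adapted to $\Sigma$,
$$
\Psi(s)=2\pi\sqrt{\det\Sigma}\int_0^{sG_1(0)}\Phi(\sigma)\,\frac{d\sigma}{\sigma},\qquad s\ge0 .
$$
Since $\Phi<0$ exactly on $(0,\log\frac{1-\theta}\theta)$, we obtain $H=\kappa\log2$.

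For $r\ge T$, Theorem 3.2 i) applied to both labels gives
$$
\mathbb P(U_T\le-CT^{-1/2})\le e_r(\varepsilon)\le\mathbb P(U_T\le CT^{-1/2}).
$$
For $r\le T$ we have $e_r(\varepsilon)=\mathbb P(U_r\le0)>0$. By (10), the minimum of these numbers over $r\le T$ is $e^{-(H+o(1))T}$. The assertion follows from (10) and $T=\log_2\log(1/\varepsilon)+O(1)$. ∎

For the uniform $3\times3$ window and $\theta=0.4$, the exponent is $\kappa\approx0.12$.

## 4 Arbitrary Symmetric Weights

In this section $\mathcal G=\{1,\dots,n\}$, and $P$ is any symmetric stochastic matrix with $\rho_{i,i}\ge\rho>0$. No geometry is assumed, so symmetric nonlocal weights are included. We use
$$
\operatorname{TV}(f)=\sum_{i<j}\rho_{i,j}|f(i)-f(j)|,\qquad E(f)=\sum_{i<j}\rho_{i,j}(f(i)-f(j))^2=2\langle f,(I-Q)f\rangle,
$$
and $\operatorname{cut}X=\operatorname{TV}(1_X)$. The spectrum of $Q$ lies in $[0,1]$.

The next lemma replaces Lemma 3.1. Its last step is the usual energy argument for majority dynamics.

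**Lemma 4.1.** *Let $f\colon\mathcal G\to[-1,1]$ satisfy $f\le\lambda u_k$. Let $\delta\in(0,1]$ and $r_0=\lceil\log_2(4/\delta)\rceil$. Then all but at most*
$$
9r_0\operatorname{TV}(f)/(\rho\delta)
$$
*of the pixels with $f\ge\delta$ are frozen at label $k$ from iteration $T+r_0$ on.*

*Proof.* Put $\xi_r=S^r(f)$ and $f_r=\operatorname{clip}(2^rf)$. Then $x^{(r)}\ge\xi_r$ by Lemma 2.2, and $f_{r+1}=\operatorname{clip}(2f_r)$.

Let $d_0=0$ and $d_{r+1}=\|2Q\xi_r-2f_r\|_1$. Since clipping is 1-Lipschitz, we have $\|\xi_r-f_r\|_1\le d_r$. As $Q$ does not increase the $\ell_1$ norm,
$$
d_{r+1}\le2d_r+\|(P-I)f_r\|_1\le2d_r+2^{r+1}\operatorname{TV}(f).
$$
Thus $d_r\le r2^r\operatorname{TV}(f)$.

Let $B=\{f\ge\delta/2,\ \xi_{r_0}<1\}$. On $B$ we have $2f_{r_0-1}=2$ and $2Q\xi_{r_0-1}<1$. Therefore
$$
|B|\le d_{r_0}\le8r_0\operatorname{TV}(f)/\delta .
$$
Since $\int\operatorname{cut}\{f\ge t\}\,dt=\operatorname{TV}(f)$, some $t\in[\delta/2,\delta]$ satisfies $\operatorname{cut}\{f\ge t\}\le2\operatorname{TV}(f)/\delta$. On $X=\{f\ge t\}\setminus B$ we have $x^{(r_0)}=1$, and
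$$
\operatorname{cut}X\le2\operatorname{TV}(f)/\delta+(1-\rho)|B|.
$$

Starting from $X$, we repeatedly delete a pixel which gives weight less than $\frac12$ to the current set. Each deletion adds less than $\frac12-\rho$ to the cut and removes more than $\frac12$ from it. So after at most $\operatorname{cut}X/\rho$ deletions we reach a cohesive set, possibly empty. This set is frozen by Lemma 2.2.

The number of pixels with $f\ge\delta$ outside it is at most
$$
|B|+\frac{\operatorname{cut}X}{\rho}\le\frac{(8r_0+2)\operatorname{TV}(f)}{\rho\delta}.
$$
The assertion follows because $r_0\ge2$. ∎

**Theorem 4.2.** *Let $T\ge1$ and $\delta\in(0,1]$. For every label $k$, all but at most*
$$
\frac{36\log_2(32/\delta)}{\rho\delta}\sqrt{\frac KT}\;n
$$
*of the pixels with $u_k\ge\delta$ are frozen at label $k$ from iteration $T+\log_2(32/\delta)$ on.*

*Proof.* We have $u_k=\min_{l\ne k}Q^Tf_l$ with $f_l=(a_k-a_l)/D$. By the spectral theorem,
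$$
E(Q^Tf_l)\le n\max_{t\in[0,1]}2(1-t)t^{2T}\le n/T.
$$
Hence $E(u_k)\le\sum_{l\ne k}E(Q^Tf_l)\le Kn/T$. The Cauchy–Schwarz inequality gives $\operatorname{TV}(u_k)\le n\sqrt{K/T}$. Now we apply Lemma 4.1 to $f=\lambda u_k$, with $\delta/4$ in place of $\delta$. ∎

Finally we return to the collapse. Let $n\ge2$, let $P$ be irreducible, and let $1-\gamma$ be its second largest eigenvalue. For $\eta\in(0,1]$ we consider the condition
$$
\frac1n\sum_i\big(a_1(i)-a_l(i)\big)\ge\eta D\quad\text{for all }l\ne1.\tag{11}
$$
It is a quantitative form of the hypothesis of [3, Corollary 2.6]. For $\varepsilon=0$ it therefore forces all pixels to label 1.

**Theorem 4.3.**

i) *If (11) holds and $T\ge\frac2\gamma\log(2\sqrt n/\eta)$, then all pixels freeze at label 1.*

ii) *There is an absolute constant $c>0$ with the following property. If $\gamma\le c\rho^2$, then for all $K$ and $D$ there are data of oscillation at most $D$ which satisfy (11) with $\eta=\frac14$ and do not collapse for any $\varepsilon\le K^{-2}$ with $0\le T\le c/\gamma$. For each such $\varepsilon$, some pixels freeze at label 1 and some at label 2.*

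*Proof.* i) The function $Q^T(a_1-a_l)/D$ differs from its mean by at most $(1-\gamma/2)^T\sqrt n\le\eta/2$. Hence $u_1\ge\eta/2$ everywhere. By Lemma 2.2 the minimum of $x^{(r)}$ at least doubles in each step until it equals 1.

ii) We first construct a cutoff function by Maz'ya's dyadic truncation [11]. Let $\varphi$ be an eigenvector of $P$ for $1-\gamma$. It has mean zero, and we choose its sign so that $0<|\{\varphi>0\}|\le n/2$. Its positive part satisfies $P\varphi_+\ge(1-\gamma)\varphi$, and thus $E(\varphi_+)\le\gamma\|\varphi_+\|_2^2$.

For $j\in\mathbb Z$ put
$$
g_j=\min\{1,(2^{-j}\varphi-1)_+\},\qquad n_j=|\{\varphi>2^j\}|.
$$
We have $\sum_j2^jg_j=\varphi_+$, and every $g_j$ is a nondecreasing function of $\varphi$. Hence $\sum_j4^jE(g_j)\le E(\varphi_+)$. Moreover, $\|\varphi_+\|_2^2\le4\sum_j4^jn_j$. Together,
$$
\sum_j4^j\big(E(g_j)/\gamma+n_j\big)\le5\sum_j4^jn_j=20\sum_j4^jn_{j+1}.
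$$
So there is $j$ with $\nu:=n_{j+1}>0$ and $E(g_j)/\gamma+n_j\le20\nu$. The function $g=g_j$ takes values in $[0,1]$ and satisfies
$$
|\{g=1\}|\ge\nu,\qquad|\{g=0\}|\ge n/2\ge\nu,\qquad\|g\|_1\le20\nu,\qquad E(g)\le20\gamma\nu .
$$

We choose the data
$$
a=D\,(-g/2,\ g-1,\ -1,\dots,-1).
$$
They do not depend on $\varepsilon$ and have oscillation at most $D$. Since the mean of $g$ is at most $\frac12$, they satisfy (11) with $\eta=\frac14$. With $w=Q^Tg$ we have
$$
u_1=1-\tfrac32w,\qquad u_2=\tfrac32w-1 .
$$
From $(1-t^T)^2\le T(1-t)$ on $[0,1]$ we get
$$
\|w-g\|_2^2\le\tfrac12TE(g)\le10c\nu.
$$
For small $c$, at most $\nu/2$ pixels therefore satisfy $|w-g|>\frac19$. So each of the sets $\{w\le\frac19\}$ and $\{w\ge\frac89\}$ has at least $\nu/2$ elements.

Let $\psi_1$ equal $\frac1{24}$ on $[0,\frac19]$ and $-1$ on $[\frac29,1]$. Let $\psi_2$ equal $-1$ on $[0,\frac79]$ and $\frac1{24}$ on $[\frac89,1]$. We interpolate both linearly. Since $\lambda>\frac14$, we have $\psi_k(w)\le\lambda u_k$ for $k=1,2$.

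Both functions are 10-Lipschitz and constant on $[0,\frac19]$. Further, $|\{w>\frac19\}|\le9\|w\|_1\le180\nu$ and $E(w)\le E(g)$. Applying the Cauchy–Schwarz inequality to the pairs of pixels which meet $\{w>\frac19\}$, we find
$$
\operatorname{TV}(\psi_k(w))\le10\sqrt{180\nu\cdot20\gamma\nu}=600\sqrt\gamma\,\nu .
$$
Now we apply Lemma 4.1 with $f=\psi_k(w)$ and $\delta=\frac1{24}$. The number of exceptional pixels is at most an absolute constant times $\sqrt\gamma\,\nu/\rho$. For small $c$ this is less than $\nu/2$. Hence, for both $k=1$ and $k=2$, some pixel freezes at label $k$. ∎

Thus, if $\gamma\le c\rho^2$, the smoothing time from which on all data satisfying (11) with $\eta=\frac14$ collapse is at least of order $1/\gamma$ and at most of order $(\log n)/\gamma$. By (2), the corresponding $\varepsilon$ is doubly exponentially small in $1/\gamma$.

## 5 Conclusions

For a fixed window, the filter of [3] agrees with $\log_2\log(1/\varepsilon)+O(1)$ steps of linear smoothing at all pixels of sufficient margin, however long it is run. This shows why the collapse at $\varepsilon=0$ is so hard to observe for positive $\varepsilon$. It also shows that decreasing $\varepsilon$ is a very weak way to improve the denoising. Some questions remain open:

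i) For two labels, Theorems 3.2 and 3.3 differ by a factor $\log T$. We expect the lower bound to give the correct order.

ii) Our constants are far from optimal. Estimates which are effective for the small values of $T$ in Example 2.3 would be useful.

iii) We have not treated nonsymmetric weights, which arise from the row normalization of nonlocal similarities, or the scheme of [2] with its additional data factor.
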